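# The Sliding Check Is Optimal in Order for Monotone Recognition Algorithms with Representative Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Voting over admissible conjunctions with nonnegative weights fixed in advance is studied for two classes and $N$ independent, identically distributed training objects. The candidate conjunctions of a class are assumed to depend only on its own objects and to be retained when objects are added. For any number of features, the sliding check with the disjunctive normal forms rebuilt at each step estimates the accuracy with mean error $O((N\pi)^{-1/4})$, where $\pi$ is the probability of the rarer class. For $N\pi\ge9$, in the worst case over these algorithms and over distributions, no estimate has a smaller order of error, even with $O(N^2)$ features. For equiprobable classes, the minimax loss in choosing among $M\ge2$ such algorithms has order $\min\{1,M^{1/2}N^{-1/4}\}$, and the sliding check attains it. If only simple implicants vote, and the weights and number of features are unrestricted, no estimate is uniformly consistent.

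## 1. NOTATION AND FORMULATION OF THE PROBLEM

An object is a vertex $S$ of the cube $E^n=\{0,1\}^n$, and there are two classes, $K_1$ and $K_2$. A *row* is a pair $Z=(S,y)$, where $y\in\{1,2\}$ is the class index. The training table $T=(Z_1,\dots,Z_N)$ consists of independent rows with an unknown distribution $P$; repeated rows are kept. The rows of the two classes form the collections $\tilde K_1$ and $\tilde K_2$, of sizes $k$ and $l=N-k$. Put

$$\pi=\min\{P(y=1),P(y=2)\}>0.$$

The upper bounds below allow the classes to overlap. The lower bounds use only nonoverlapping classes.

Given a table and an object, an algorithm $\mathcal A$ names a class or rejects the object. Its answer does not depend on the order of the rows. Let $h(T,Z)=1$ if the answer for $S$ is $y$, and $h(T,Z)=0$ otherwise. Two functionals are compared.

1. The *accuracy* $\varphi(\mathcal A)=\varphi(\mathcal A,T)=\mathsf E_Z\,h(T,Z)$, where $Z$ is a new row. This is the limit of the independent check as the test table grows.

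2. The *sliding check* (leave-one-out estimate)

$$\varphi_{sl}(\mathcal A)=\frac1N\sum_{i=1}^N h(T\setminus Z_i,Z_i).$$

Zhuravlev [1] optimized a version of the sliding check over algorithms with representative sets [2]. In that version, the disjunctive normal forms (DNFs) are built from the whole table and kept when a row is withdrawn. The optimum turned out to be attained for all positive weights, which led him to question whether the sliding check can measure the quality of an algorithm. We ask how well the accuracy of these algorithms can be determined from the training table by *any* method, and how well the best of them can be chosen.

An *estimate* is an arbitrary function $\psi(T)$. It may be designed for the given algorithm and the given $N$ and $\pi$. For the list algorithms of Section 2, with the DNFs rebuilt after each withdrawal, we obtain the following answers. Both hold up to absolute constant factors, in the worst case over algorithms and distributions.

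- For $N\pi\ge9$ and $\varepsilon$ below an absolute constant, the least achievable probability of an error of at least $\varepsilon$ is $\min\{1,\varepsilon^{-2}(N\pi)^{-1/2}\}$ (Theorems 1 and 2).
- For $\pi=1/2$ and $N\ge9$, the least achievable mean loss of accuracy in choosing among $M\ge2$ algorithms trained on $T$ is $\min\{1,M^{1/2}N^{-1/4}\}$ (Theorems 1 and 3).

The sliding check attains both orders. Theorem 4 shows that no such guarantee is possible, for general weights, when voting is restricted to simple implicants.

Earlier guarantees for logic classifiers depend on the complexity of the family of conjunctions (see, e.g., [3, 4]). The reduction of the sliding check to stability under withdrawal of a row is due to Rogers, Devroye, and Wagner [5, 6]; see also [7, 8]. For potential function rules, [6] gives a mean square error $O(N^{-1/2})$ with a constant depending on the potential. The lower bounds in [6, 9, 10] concern cross-validation itself. Lower bounds for arbitrary estimates were obtained in [11] for unstable algorithms. We know of no earlier lower bound for arbitrary estimates that matches the stability bound.

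## 2. LIST ALGORITHMS AND MONOTONICITY

An elementary conjunction $Q$ *covers* $S$ if $Q(S)=1$; the empty conjunction covers everything. It is *admissible* for $K_y$ if it covers some row of $\tilde K_y$ and no row of the other class. Nonnegative weights $W_1(Q)$, $W_2(Q)$, and $W(S)$ are assigned to all conjunctions and objects before the table is seen. Given DNFs $\mathcal D_1,\mathcal D_2$ made of admissible conjunctions, the votes are computed as in [1]:

$$\Gamma_y(S)=\sum_{Q\in\mathcal D_y}W_y(Q)\,Q(S)\sum_{S_i\in\tilde K_y}W(S_i)\,Q(S_i).\tag{1}$$

The class with the larger vote is named, and a tie gives a rejection.

**Definition 1.** An algorithm (1) is a *list algorithm* if $\mathcal D_y$ consists of all admissible members of a list of conjunctions that depends only on $\tilde K_y$ and loses no members when a row is added to $\tilde K_y$.

The list may consist of all conjunctions, of those of bounded rank, or of those covering at least a prescribed number of rows of $\tilde K_y$. It may also consist of the conjunctions $Q(S_i,S_j)$ of [1], which define the minimal intervals containing pairs of rows of $\tilde K_y$ (with $i=j$ allowed).

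**Definition 2.** An algorithm is *monotone* if $h(T,Z)$ does not decrease when a row of the same class as $Z$ is added to $T$, and does not increase when a row of the other class is added.

**Proposition 1.** *Every list algorithm is monotone.*

**Proof.** Add a row of class $y$. Every conjunction of $\mathcal D_y$ remains listed and admissible, and its inner sum in (1) does not decrease. For the other class, the list and the inner sums are unchanged, while some conjunctions may cease to be admissible. Thus $\Gamma_y$ does not decrease and $\Gamma_{3-y}$ does not increase. The proposition is proved.

## 3. THE ERROR OF THE SLIDING CHECK

Let $T_m$ consist of the first $m$ rows, let $Z$ be a new row, and put

$$\beta_m=\mathsf E\,|h(T_m,Z)-h(T_{m-1},Z)|.$$

The next argument adapts the classical bound on the total influence of a monotone Boolean function by the Margulis–Russo formula (see [12]).

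**Proposition 2.** *For a monotone algorithm, $\beta_m\le 1/(2\sqrt{m\pi})$.*

**Proof.** Fix $Z$, and let $p$ be the probability of its class. Let $f(i,j)$ be the mean of $h(T,Z)$ over tables with $i$ independent rows from that class and $j$ from the other. Put $g(i)=f(i,m-i)\in[0,1]$.

Suppose that $T_{m-1}$ has $i$ rows of the class of $Z$, and let $j=m-1-i$. By monotonicity, the conditional mean of $|h(T_m,Z)-h(T_{m-1},Z)|$ is

$$p\,[f(i+1,j)-f(i,j)]+(1-p)\,[f(i,j)-f(i,j+1)].$$

Both brackets are nonnegative, so this is at most $(1-\pi)[g(i+1)-g(i)]$.

Let $\xi_m$ be binomial with parameters $m,p$. Differentiating $\mathsf E g(\xi_m)$ with respect to $p$ in two ways, with $g$ fixed, gives

$$m\,\mathsf E[g(\xi_{m-1}+1)-g(\xi_{m-1})]=\frac{\operatorname{cov}(g(\xi_m),\xi_m)}{p(1-p)}\le\frac{\sqrt m}{2\sqrt{\pi(1-\pi)}}.$$

The last step uses the Cauchy–Schwarz inequality and $\operatorname{Var}g(\xi_m)\le1/4$. Multiplying by $(1-\pi)/m$ and averaging over $Z$ proves the proposition.

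We also need the following form of the inequality of [5, 6].

**Proposition 3.** *Let $h(T,Z)\in\{0,1\}$ be any function symmetric in the rows of $T$. For $N\ge2$,*

$$\bigl[\mathsf E(\varphi_{sl}-\varphi)^2\bigr]^{1/2}\le\Bigl(\frac1{4N}+\frac{N-1}N\beta_{N-1}\Bigr)^{1/2}+\beta_N^{1/2}.\tag{2}$$

**Proof.** Write $T^i=T\setminus Z_i$ and $g_i=h(T^i,Z_i)-\varphi(T^i)$. Then

$$\varphi_{sl}-\varphi=\frac1N\sum_i g_i+\frac1N\sum_i[\varphi(T^i)-\varphi(T)].$$

The second average has mean square at most $\beta_N$. Also, $\mathsf E(g_i\mid T^i)=0$ and $\mathsf Eg_i^2\le1/4$.

Define $g_1',g_2'$ like $g_1,g_2$, but with both $Z_1$ and $Z_2$ withdrawn from the table. Integrating first over $Z_1$ or $Z_2$ gives $\mathsf Eg_1g_2'=\mathsf Eg_1'g_2=\mathsf Eg_1'g_2'=0$. Hence

$$\mathsf Eg_1g_2=\mathsf E(g_1-g_1')(g_2-g_2')\le\mathsf E(g_1-g_1')^2\le\beta_{N-1}.$$

The last inequality holds because $g_1-g_1'$ is a difference of two values of $h$, centered by its conditional mean. The triangle inequality in $L_2$ now gives (2).

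**Theorem 1.** *Let $N\ge2$. For every monotone algorithm, every $n$, and every $P$,*

$$\mathsf E(\varphi_{sl}-\varphi)^2\le\frac9{4\sqrt{N\pi}},\qquad \mathsf P\{|\varphi_{sl}-\varphi|\ge\varepsilon\}\le\frac9{4\varepsilon^2\sqrt{N\pi}}.\tag{3}$$

*If $\mathcal A_1,\dots,\mathcal A_M$ are monotone and the index $j$ maximizes $\varphi_{sl}(\mathcal A_j)$, then*

$$\mathsf E\bigl[\max_i\varphi(\mathcal A_i)-\varphi(\mathcal A_j)\bigr]\le3\sqrt M\,(N\pi)^{-1/4}.\tag{4}$$

**Proof.** Since $N\ge4\pi$, we have $1/(4N)\le1/(8\sqrt{N\pi})$. By Proposition 2, the right side of (2) is at most

$$\bigl(\sqrt{5/8}+\sqrt{1/2}\,\bigr)(N\pi)^{-1/4}<\tfrac32(N\pi)^{-1/4}.$$

Together with Chebyshev's inequality, this gives (3). Put $e_i=\varphi_{sl}(\mathcal A_i)-\varphi(\mathcal A_i)$. The loss in (4) is at most $2\max_i|e_i|\le2(\sum_ie_i^2)^{1/2}$, and Jensen's inequality applies. The theorem is proved.

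The same method identifies what the functional optimized in [1] measures. Call a row $S_i$ a *witness* for $Z=(S,y)$ if it belongs to $\tilde K_y$ and $Q(S,S_i)$ covers no row of the other class. Let $h^0(T,Z)$ indicate that a witness exists, and let $\varphi^0,\varphi^0_{sl}$ be the corresponding functionals.

Then $\varphi_{sl}^0$ is the fraction of nonisolated objects, which is the optimum found in [1, Section 3]. An object without a witness receives no vote for its own class (cf. [1, Proposition 2]). Thus $\varphi^0$ is a common upper bound for the accuracies of all algorithms (1).

**Proposition 4.** *Uniformly in $n$ and $P$, $\mathsf E(\varphi^0_{sl}-\varphi^0)^2=O(N^{-1}\ln N)$.*

**Proof.** We bound $\beta_m$ for $h^0$ and $m\ge3$. A row $Z_m$ of the same class as $Z$ changes $h^0$ only if it is the sole witness in $T_m$. By symmetry, this has probability at most $1/m$.

A row of the other class changes $h^0$ only if it is covered by $Q(S,S_i)$ for the first witness $S_i$ in $T_{m-1}$. Given $Z$ and $Z_i$, let $\tau_i$ be the probability that a new row belongs to the other class and is covered by $Q(S,S_i)$. Then $S_i$ is a witness in $T_{m-1}$ with probability at most $(1-\tau_i)^{m-2}$. So a witness with $\tau_i>t$ exists with probability at most $me^{-(m-2)t}$. Therefore,

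$$\beta_m\le\frac1m+\int_0^1\min\{1,me^{-(m-2)t}\}\,dt\le\frac1m+\frac{1+\ln m}{m-2}.$$

It remains to apply (2).

## 4. TRUE AND ACCIDENTAL REPRESENTATIVE SETS

A conjunction may be admissible because it vanishes on the whole opposite class, or because the table happens to miss its interval. We arrange for both kinds to occur in comparable numbers and to be indistinguishable. Confusion of a true hypothesis with an accidental one also underlies [11]. Here it is spread over many small intervals, in a way related to Talagrand's random DNF [13].

**Definition 3.** Let $V$ be a real random variable and $Y$ an observation, both with finitely many values. Put

$$\Delta_\delta(V\mid Y)=\max_v\sum_t\min\bigl\{\mathsf P(Y=t,\,V\le v-\delta),\ \mathsf P(Y=t,\,V\ge v+\delta)\bigr\}.$$

**Proposition 5.** (a) *For every function $\psi$, $\mathsf P\{|\psi(Y)-V|\ge\delta\}\ge\Delta_\delta(V\mid Y)$.*

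(b) *Let $(V_1,Y_1)$ and $(V_2,Y_2)$ be independent copies of $(V,Y)$. For every choice $j=j(Y_1,Y_2)\in\{1,2\}$,*

$$\mathsf P\{V_j\le V_{3-j}-2\delta\}\ge\Delta_\delta(V\mid Y)^2.$$

(c) *If $Y'=Y$ and $|V'-V|\le\delta$ outside an event of probability $\eta$, then $\Delta_\delta(V'\mid Y')\ge\Delta_{2\delta}(V\mid Y)-\eta$.*

**Proof.** Fix a maximizing $v$. For each $t$, the value $\psi(t)$ errs by at least $\delta$ on one of the two events in Definition 3. This gives (a).

For each pair $t_1,t_2$, consider the event that $Y_1=t_1$, $Y_2=t_2$, $V_j\le v-\delta$, and $V_{3-j}\ge v+\delta$. Its probability is at least the product of the two corresponding minima. Summation gives (b).

In (c), the term with index $t$ decreases by at most the probability that $Y=t$ and the exceptional event occurs. The proposition is proved.

By conditioning, (a) and (b) remain valid when $\psi$ or $j$ also uses data independent of the variables in question.

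Fix integers $\lambda\ge2$ and $l_0\ge1$. The set $I=\{l_0,\dots,l_0+\lambda-1\}$ is called a *window*. Define $\theta,\gamma,D,\delta$ by

$$\theta=\frac1\lambda,\qquad\frac\gamma{1-\gamma}=(1-\theta)^{l_0},\qquad D=\Bigl\lceil\frac\lambda\gamma\Bigr\rceil,\qquad\delta=\frac1{16\sqrt\lambda}.\tag{5}$$

Write $[D]=\{1,\dots,D\}$. Let $J\subseteq[D]$ contain each index independently with probability $\gamma$. Let $\mu$ be the distribution on $E^D$ whose coordinates independently equal 1 with probability $\theta$. Let $\mu_J$ be $\mu$ conditioned on the vanishing of the coordinates in $J$.

Given $J$, form a matrix $X$ of $l$ independent rows from $\mu_J$. Let $R\supseteq J$ be the set of its zero columns. The probability that a new row from $\mu_J$ vanishes on $R$ is

$$V=(1-\theta)^{F},\qquad F=|R\setminus J|.$$

**Proposition 6.** *There are an absolute constant $\kappa>0$ and an integer $\lambda_0$ such that $\Delta_{2\delta}(V\mid X)\ge2\kappa$ for all $\lambda\ge\lambda_0$, all $l_0$, and all $l\in I$.*

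**Proof.** Put $s=(1-\theta)^{l-l_0}\in[1/4,1]$. Independently of the others, each index belongs to $J$ with probability $\gamma$ and to $R\setminus J$ with probability $(1-\gamma)(1-\theta)^l=s\gamma$. Since $\lambda\le D\gamma\le\lambda+1/2$,

$$\mathsf E\bigl(|R|-(1+s)\lambda\bigr)^2\le2\lambda+2\le4\lambda.$$

Hence, with probability at least $3/4$,

$$\bigl||R|-(1+s)\lambda\bigr|\le4\sqrt\lambda.\tag{6}$$

Given $X$, the variable $F$ is binomial with parameters $|R|$ and $s/(1+s)\in[1/5,1/2]$. Under (6), its mean is within $2\sqrt\lambda$ of $s\lambda$. For large $\lambda$, its variance $\sigma^2$ is at least $\lambda/9$.

By the Berry–Esseen theorem, the distribution function of a standardized binomial variable differs from the standard normal distribution function $\Phi$ by at most $1/\sigma$. Thus, for large $\lambda$, each of the events

$$F\ge s\lambda+\sqrt\lambda,\qquad F\le s\lambda-\sqrt\lambda$$

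has conditional probability at least $\Phi(-9)/2$.

Put $v=(1-\theta)^{s\lambda}\ge1/4$. On the first event, $V\le ve^{-1/\sqrt\lambda}\le v-2\delta$. On the second, $V\ge ve^{1/\sqrt\lambda}\ge v+2\delta$. We may therefore take $2\kappa=3\Phi(-9)/8$. The proposition is proved.

Below, $\lambda_0$ is taken to be a sufficiently large absolute constant.

The number $D$ can be exponentially large. To reduce the number of features, we transfer the construction to a small ground set. Let $\mathcal F$ be a family of subsets of $[m]$, and let $B$ be a random nonempty subset of $[m]$. Given $B$, draw $u_1,\dots,u_l$ independently and uniformly from $B$. Let $H$ be the union of those members of $\mathcal F$ that contain none of the $u_i$. Put

$$V^*=\frac{|B\setminus H|}{|B|},\qquad\Delta(l)=\Delta_\delta(V^*\mid u_1,\dots,u_l).$$

**Proposition 7.** *Let $C_0$ be a sufficiently large absolute integer, $m=C_0N^2$, and $\lambda_0\le\lambda\le\lambda_0N$. For any window $I$ and numbers $p_l\ge0$ ($l\in I$, $l\le N$), there are a fixed family $\mathcal F$ and a random set $B$ with $|B|\ge m/32$ such that*

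$$\sum_lp_l\Delta(l)\ge\kappa\sum_lp_l.\tag{7}$$

**Proof.** Draw vectors $\omega_1,\dots,\omega_m$ from $\mu$, independently of each other and of $J$. Let $\mathcal F$ consist of the sets $\{i:\omega_{ij}=1\}$, $j\in[D]$. Put

$$B_J=\{i:\omega_i\text{ vanishes on }J\}.$$

Let $B=B_J$ if $|B_J|\ge m/32$, and $B=[m]$ otherwise. For a fixed $l$, draw $u=(u_1,\dots,u_l)$ as above. Call this the first experiment.

In the second experiment, draw $J$ and $X$ as in Proposition 6. Choose distinct $u_1,\dots,u_l\in[m]$ uniformly, let $\omega_{u_i}$ be the $i$th row of $X$, and draw the other vectors independently from $\mu$. Define $B_J,B,V^*$ by the same formulas. The observation $(\omega,u)$ consists of $X$ and independent data, so

$$\Delta_{2\delta}(V\mid\omega,u)\ge2\kappa.\tag{8}$$

We compare the experiments, computing all probabilities in the second one.

Put $q=(1-\theta)^{|J|}$. Given $J$, the variable $|B_J|-l$ is binomial with parameters $m-l,q$. Chebyshev's inequality gives $\mathsf P\{|J|>2\lambda\}=O(1/\lambda_0)$. If $|J|\le2\lambda$, then $q\ge1/16$, and the same inequality gives $|B_J|\ge m/32$ except with probability $256/m$. Thus

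$$\mathsf P\{|B_J|<m/32\}=O(1/\lambda_0+1/C_0).\tag{9}$$

Consider an outcome $(J,\omega,u)$ of the second experiment with $|B_J|\ge m/32$. The ratio of its probabilities in the first and second experiments is

$$\frac{m(m-1)\cdots(m-l+1)\,q^l}{|B_J|^l}\ge\Bigl(\frac{(m-l)q}{|B_J|}\Bigr)^l\ge1-\frac{32l}m\bigl||B_J|-(m-l)q\bigr|.$$

The last absolute value has mean at most $l+\sqrt m\le2\sqrt m$. Hence the total variation distance between the experiments is at most the probability (9) plus $64/\sqrt{C_0}$.

Next, condition on $J,X,u,B_J$, with $|B_J|\ge m/32$. The $l$ sampled elements lie outside $H$. Each other element of $B_J$ lies outside $H$ independently with probability $V$. The conditional mean square of $V^*-V$ is therefore at most

$$\frac{l^2}{|B_J|^2}+\frac1{4|B_J|}=O\Bigl(\frac1{C_0N^2}\Bigr).$$

So $|V^*-V|>\delta$ has conditional probability $O(\lambda_0/C_0)$.

Choose first $\lambda_0$ and then $C_0$ large. The experiments can then be coupled so that, outside an event of probability $\kappa$, their outcomes coincide and $|V^*-V|\le\delta$. By (8) and Proposition 5(c), the first experiment satisfies $\Delta_\delta(V^*\mid\omega,u)\ge\kappa$.

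Consequently, the value $\Delta(l)$ computed for fixed $\omega$ has mean at least $\kappa$ over $\omega$. In the first experiment, the law of $\omega$ does not depend on $l$. Some fixed $\omega$ therefore satisfies (7). It determines $\mathcal F$, while $B$ remains a function of the random set $J$. The proposition is proved.

## 5. A LOWER BOUND FOR ARBITRARY ESTIMATES

Any finite set $G$ of objects can be described by $|G|$ features $x_g$, where $x_g$ vanishes only on $g$. We call this the *standard coding*. The conjunction $\prod_{g\notin A}x_g$ covers exactly the objects of $A\subseteq G$, so we may speak of the weights $W_y(A)$ of a set. Unless stated otherwise, the lists contain all conjunctions, objects have weight 1, and conjunctions that are not mentioned have weight 0.

Put $\varepsilon_0=1/(32\sqrt{\lambda_0})$. The letter $c$ denotes positive absolute constants.

**Theorem 2.** *Let $0<\pi\le1/2$, $N\pi\ge9$, and $0<\varepsilon\le\varepsilon_0$. There is a list algorithm with $n=O(N^2)$ features such that, for every estimate $\psi$, some distribution with nonoverlapping classes and $P(y=1)=\pi$ satisfies*

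$$\mathsf P\{|\psi(T)-\varphi|\ge\varepsilon\}\ge c\min\Bigl\{1,\frac1{\varepsilon^2\sqrt{N\pi}}\Bigr\}.\tag{10}$$

*For a suitable, possibly exponential, number of features, the same holds for voting over all admissible conjunctions of rank 1 with all weights equal to 1.*

**Proof.** Take $\lambda=\min\{\lfloor(32\varepsilon)^{-2}\rfloor,\lambda_0N\}$. Then $\lambda\ge\lambda_0$ and $\delta/2\ge\varepsilon$.

With probability at least $3/4$, we have $|k-N\pi|<2\sqrt{N\pi}$, and then $k,l\ge3$. Let $p_l$ be the probability of the value $l$ in this range, and let $p_l=0$ outside it. The range is covered by at most $1+5\sqrt{N\pi}/\lambda$ windows. Hence some window $I$ satisfies

$$\sum_{l\in I}p_l\ge\frac18\min\Bigl\{1,\frac\lambda{\sqrt{N\pi}}\Bigr\}\ge c\min\Bigl\{1,\frac1{\varepsilon^2\sqrt{N\pi}}\Bigr\}.\tag{11}$$

Take $\mathcal F$ and $B$ from Proposition 7. Let $K_1=\{a\}$ and $K_2=[m]$, in the standard coding. Give $a$ probability $\pi$, and distribute the remaining probability uniformly over $B$. Put

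$$W_2(K_2)=1,\qquad W_1(\{a\}\cup A)=N\quad\text{for }A\in\mathcal F\cup\{\varnothing\}.$$

The algorithm does not depend on $B$.

Suppose that $k,l\ge1$. Then $a$ is recognized. An object $b\in K_2$ has $\Gamma_2(b)=l<N$. Its vote $\Gamma_1(b)$ is at least $N$ if $b\in H$ and is zero otherwise. Therefore,

$$\varphi=\pi+(1-\pi)V^*.$$

Given the class indices of the rows, the table is determined by $u_1,\dots,u_l$. By Proposition 5(a), every estimate errs by at least $(1-\pi)\delta\ge\varepsilon$ with conditional probability at least $\Delta(l)$. Now (7) and (11) give (10) on average over $B$, and hence for some $B$.

For the second assertion, use a feature $x_0$ and $N$ copies of each of the $D$ coordinates from Section 4. On $K_2$, let $x_0=0$ and let the coordinates have distribution $\mu_J$. Let $K_1$ consist of two equiprobable objects with $x_0=1$, whose other features are all ones and all zeros, respectively.

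Fix $l\in I$ with $p_l>0$. Both objects of $K_1$ occur in the table with probability at least $3/4$, independently of $(J,X)$. By (5), $D\le3\lambda(1-\theta)^{-l}$. So the probability that $X$ has a column of ones is at most

$$D\theta^l\le3\lambda(\lambda-1)^{-3}\le\kappa.$$

Suppose that both objects occur and there is no such column. The only admissible conjunction of rank 1 for $K_2$ is then $\bar x_0$. Those for $K_1$ are $x_0$ and the copies of $x_j$, $j\in R$. All of $K_1$ is recognized, and an object of $K_2$ is recognized exactly when it vanishes on $R$. Thus $\varphi=\pi+(1-\pi)V$.

By Propositions 5(a) and 6, an error of at least $\varepsilon$ has conditional probability at least $\frac34(2\kappa-\kappa)$. Applying (11) and fixing a suitable $J$ completes the proof.

**Corollary.** *For $N\pi\ge9$, in the worst case over list algorithms and distributions with the given $\pi$, the best estimate has mean absolute error of order $(N\pi)^{-1/4}$ and mean square error of order $(N\pi)^{-1/2}$. The sliding check attains both orders.*

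Indeed, take $\varepsilon=\varepsilon_0(N\pi)^{-1/4}$ in (10) and compare with (3).

For small $\varepsilon$ and $\eta$, it follows that an error below $\varepsilon$ with probability $1-\eta$ is guaranteed for all list algorithms from $N$ of order $1/(\pi\varepsilon^4\eta^2)$ onward, and that this order cannot be lowered. Bounds based on $\beta_N$ alone are known to give only polynomial tails (see the discussion in [14]). Theorem 2 shows that, for the present family, changing the estimate does not improve the tail.

## 6. OPTIMIZATION OVER A FINITE SET OF ALGORITHMS

A choice among $M$ classifiers that do not depend on the table costs only $O(\sqrt{(\ln M)/N})$. For algorithms trained on the table, the factor $\sqrt M$ in (4) turns out to be necessary for every rule of choice.

**Theorem 3.** *Let $N\ge9$ and $M\ge2$. There are list algorithms $\mathcal A_1,\dots,\mathcal A_M$ with $n=O(MN^2)$ features such that, for every rule $j=j(T)\in[M]$, some distribution with nonoverlapping equiprobable classes satisfies*

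$$\mathsf E\bigl[\max_i\varphi(\mathcal A_i)-\varphi(\mathcal A_j)\bigr]\ge c\min\{1,M^{1/2}N^{-1/4}\}.\tag{12}$$

**Proof.** The range $|l-N/2|<\sqrt N$ has probability at least $3/4$. It contains at most $3\sqrt N$ integers, all between 1 and $N-1$. Define $p_l$ as before, using this range. Put

$$\lambda=\max\bigl\{\lambda_0,\ \lceil3\sqrt N/\lfloor M/2\rfloor\rceil\bigr\}.$$

Then $\lambda\le\lambda_0N$ and $\delta\ge c\min\{1,M^{1/2}N^{-1/4}\}$. Partition the range into $r\le M/2$ consecutive windows, truncating the last one. We construct two algorithms for each window. If $2r<M$, some of them are repeated.

*The distribution.* Apply Proposition 7 to each window. Assign to the window two *blocks*, with the same family $\mathcal F$ and independent copies of $B$. Take all the resulting sets $B_1,\dots,B_{2r}$ independent. Let $K_1$ consist of $m$ equiprobable objects. Let $K_2=[m]^{2r}$, with the uniform distribution on $B_1\times\dots\times B_{2r}$.

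Block $i$ has $2m$ features. They give the standard coding of $K_1\sqcup[m]$, with an object of $K_2$ represented by its $i$th component. The algorithm $\mathcal A_i$ uses only this block.

*The weights.* Let the truncated window of block $i$ be $\{l',\dots,l''\}$, and put

$$\alpha_1=\frac{l'-1/2}{N-l'+1/2},\qquad\alpha_2=\frac{N-l''-1/2}{l''+1/2}.$$

For all $a\in K_1$, $b\in[m]$, and $A\in\mathcal F$, put

$$W_1(K_1)=W_2([m])=1,\qquad W_y(\{a,b\})=\alpha_y,\qquad W_1(\{a\}\cup A)=N.$$

If a set is listed more than once for a class, its weights are added.

Let $l$ lie in the above range. For $a$ and $b$ that do not occur in block $i$ of the table, formula (1) gives

$$\Gamma_1(a)=k,\quad\Gamma_2(a)=\alpha_2l,\qquad\Gamma_1(b)=\alpha_1k+Nk\,d(b),\quad\Gamma_2(b)=l.$$

Here $d(b)$ counts the members of $\mathcal F$ that contain $b$ and are missed by the table.

If $l<l'$, all such $b$ are misrecognized. If $l>l''$, all such $a$ are misrecognized. If $l'\le l\le l''$, all such $a$ are recognized, and $b$ is recognized exactly when $b\notin H$.

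The objects whose descriptions in block $i$ occur in the table have total probability at most $32N/m$. This is at most $\delta/4$ for large $C_0$. Consequently,

$$\Bigl|\varphi(\mathcal A_i)-\frac{1+V_i^*}2\Bigr|\le\frac\delta4\ \text{ inside the window},\qquad\varphi(\mathcal A_i)\le\frac12+\frac\delta4\ \text{ outside it}.\tag{13}$$

*The loss.* Fix the class indices of the rows, and consider the two blocks whose window contains $l$. If the rule selects another block, regard it as selecting the first of these two. This is legitimate because $V_i^*\ge0$, so the upper bound on the selected accuracy given by (13) remains valid.

All remaining data are independent of these two blocks. By Proposition 5(b), with probability at least $\Delta(l)^2$, the selected value of $V^*$ is smaller than the other by at least $2\delta$. By (13), the loss is then at least $\delta/2$.

The loss is always nonnegative. By (7) and the Cauchy–Schwarz inequality, its mean is at least

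$$\frac\delta2\sum_lp_l\Delta(l)^2\ge\frac38\kappa^2\delta.$$

Some fixed sets $B_1,\dots,B_{2r}$ therefore satisfy (12). The theorem is proved.

In particular, a constant loss can be unavoidable when $M$ has order $\sqrt N$. The theorem concerns the choice of one of the given algorithms, trained on the whole table. It does not restrict classifiers constructed in other ways.

All comparisons of votes used in Theorem 3 and in the first construction of Theorem 2 are strict. The zero weights there can thus be replaced by sufficiently small positive ones. The algorithms then have sufficient DNFs and positive parameters, so they are optimal in the sense of [1, Section 3].

## 7. ON VOTING OVER SIMPLE IMPLICANTS

A *simple implicant* (irredundant representative set) is an admissible conjunction that ceases to be admissible when any factor is deleted. Adding a row of one class can create simple implicants for the other, so Proposition 1 does not apply to DNFs made of them. We show that no uniform guarantee replaces Theorem 1 in this case.

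**Theorem 4.** *Let $\mathcal D_y$ in (1) consist of all simple implicants for $K_y$. For every $N\ge3$, there are a number of features and nonnegative weights such that, for every estimate $\psi$, some distribution with nonoverlapping equiprobable classes satisfies*

$$\mathsf P\{|\psi(T)-\varphi|\ge\varepsilon_0\}\ge c.$$

**Proof.** Take $\lambda=\lambda_0$, and cover $[N]$ by disjoint windows $I_1,\dots,I_r$. Let $D_t$ and the independent random sets $J_t$ correspond to these windows as in Section 4. Put

$$\Omega=[N^2]\times E^{D_1}\times\dots\times E^{D_r}.$$

The first component of an element is its *tag*, and the others are its *blocks*. Let $\nu$ be the product of the uniform distribution on tags and the distributions $\mu_{J_t}$.

The class $K_1$ consists of $N^2$ equiprobable objects of total probability $1/2$. The class $K_2$ consists of an object $b$ of probability $1/4$ and the objects $u\in\Omega$, of probabilities $\nu(u)/4$. Use the standard coding, and add for each $w\in\Omega$ a feature $z_w$ vanishing exactly on $b$ and $w$. Put $W(b)=0$.

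Let $U\subseteq\Omega$ and $1\le|U|\le N$, and find $t$ with $|U|\in I_t$. Call $w\in\Omega$ *compatible* with $U$ if its $t$th block vanishes in every coordinate where the $t$th blocks of all members of $U$ vanish. Introduce the conjunctions

$$Q_U=x_b\prod_{u\in U}x_u,\qquad Q_{U,w}=z_w\prod_{u\in U}x_u\quad(w\notin U).$$

Put $\rho=1/|\Omega|$. Let $W_1(Q_{U,w})=\rho$ if $w$ is compatible with $U$. Let this weight be zero otherwise, and also when $U$ is empty. Define $W_1(Q_U)$ by

$$W_1(Q_U)+\sum_{w\in\Omega}W_1(Q_{U\setminus\{w\},w})=|U|+\rho/2.\tag{14}$$

The sum is at most 1, so $W_1(Q_U)>0$. Finally, put $W_2(\prod_{a\in A}x_a)=|A|$ for $A\subseteq K_1$.

Call a table *good* if it contains $b$, an object of $K_1$, and an object of $\Omega$, its rows from $K_1$ are distinct, and its rows from $\Omega$ have distinct tags. The three kinds of rows all occur with probability at least $3/16$. Given the kinds of the rows, the distinctness conditions hold with probability at least $1/2$. Thus a table is good with probability at least $3/32$.

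Consider a good table, and let $U$ be its set of rows from $\Omega$. The conjunction $\prod_{a\in A}x_a$ is a simple implicant for $K_2$ exactly when $A=\tilde K_1$. Hence $\Gamma_2=k|U|$ on all objects outside $\tilde K_1$, and $\Gamma_2=0$ on $\tilde K_1$.

Since $b$ occurs, the factors $x_b$ and $z_w$ cannot be deleted from the conjunctions for $K_1$. It follows that $Q_{U'}$ is a simple implicant exactly when $U'=U$. Similarly, $Q_{U',w}$ is one exactly when $U'=U\setminus\{w\}$. These are the conjunctions appearing in (14).

All of them cover $K_1$, so every object of $K_1$ is recognized. None covers $b$ or a member of $U$, so these objects are recognized too. An object $w\in\Omega\setminus U$ is covered by all of them except $Q_{U,w}$. Therefore,

$$\Gamma_1(w)-\Gamma_2(w)=k\bigl(\rho/2-W_1(Q_{U,w})\bigr).$$

The recognized objects of $\Omega$ are thus exactly those compatible with $U$. This gives

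$$\varphi=\frac34+\frac V4,$$

where $V$ is the variable of Proposition 6 for the $t$th blocks of the $|U|$ rows.

Condition on the kinds of the rows, the objects from $K_1$, and the tags. These determine $t$ and whether the table is good. The other blocks are independent of block $t$ and $J_t$. By Propositions 5(a) and 6, on a good table every estimate errs by at least $2\delta/4=\varepsilon_0$ with conditional probability at least $2\kappa$. Fixing suitable sets $J_t$ completes the proof.

With the same weights, voting over all admissible conjunctions satisfies (3). The loss of estimability is therefore caused by the restriction to simple implicants.

Theorem 4 uses specially chosen weights and a number of features that is not polynomially bounded. We do not know whether it holds for unit weights. The exact order of the error for list algorithms when $n$ is much smaller than $N^2$ is also left open.
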